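# A Sharp Scaling Law for In-Context Learning of Elliptic PDEs: Depth, Heads and Examples Are Interchangeable

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can solve an unfamiliar partial differential equation (PDE) after reading a few solved examples. Existing error bounds for this form of *in-context learning* (ICL) concern a single attention layer and do not describe what is gained by enlarging the model. We determine the scaling law of deep multi-head linear transformers for linear elliptic PDEs in every dimension $d$. Consider $L$ layers, $H$ heads per layer, and $m$ examples with Gaussian sources of smoothness index $\beta$. Once $L$ and $m$ exceed a polylogarithmic threshold, the optimal squared $H^t$-error, for $t\in\{0,1\}$, is
$$(LHm)^{-\gamma_t},\qquad \gamma_t=\frac{2(\beta+2-t)}{d}-1,$$
up to logarithmic factors. This holds for every task distribution with a random diffusion coefficient, and the coefficients need only be bounded and measurable. The lower bound allows any width and any attention nonlinearity. The upper bound is attained by one set of weights for all tasks and a range of source covariances, so it survives both task and covariate shifts. These weights learn a multilevel solver from the prompt.

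## 1 Introduction

Scientific foundation models aim to handle many equations with one set of weights. In-context operator networks [Yang et al., 2023] read source-solution pairs of an unspecified equation and predict the solution for a new source. Such models can be given more layers, more heads or longer prompts. Each example in a prompt costs a simulation or an experiment, so it matters whether a larger model can compensate for a short prompt.

Anonymous [2024] began the error analysis of this problem for linear elliptic PDEs, using one linear attention layer with one head. In one dimension, with $C^1$ diffusion coefficients and unlimited pre-training, their bound on the squared $H^1$-error is $h^2+h^{-2}m^{-1}$, where $h$ is the mesh size. The best mesh gives $m^{-1/2}$. Their model also has a persistent error when the covariance of the sources changes. They name scaling laws in both data and model size as a goal, and they raise the role of depth in their conclusion.

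This paper finds the joint scaling law in depth, heads and prompt length for their architecture, stacked and given several heads. Beyond a polylogarithmic threshold, **only the product $LHm$ matters**. In one dimension with $\beta=1$, for example, the optimal squared $H^1$-error is $(LHm)^{-3}$ up to logarithms, even for discontinuous coefficients.

### 1.1 Main contributions

- We prove upper and lower bounds on the optimal risk, in $L^2$ and in $H^1$, that match up to logarithms. The exponent does not depend on the task distribution; see Theorem 1.
- We construct weights that attain this rate for every bounded measurable coefficient and adapt to the amplitude and smoothness of the sources. They require only polylogarithmically many examples; see Theorem 2.
- We show that, at finite precision, the exponent cannot be improved in the worst case by letting the query attend to itself; see Theorem 3. We also show that robustness to covariate shifts requires growing depth; see Proposition 1.

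### 1.2 Related work

**ICL for PDEs and scaling laws.** The one-layer theory was developed further by Cole et al. [2025, 2026]. Mishra et al. [2025] show that transformers with function-valued tokens can perform operator gradient descent. Yan et al. [2026] give approximation and generalization bounds for a transformer trained on one Hölder operator. For finite-dimensional inputs, Bordelon et al. [2025] study scaling with depth in linear regression, and Ching et al. [2026] obtain minimax rates in nonparametric regression. We know of no earlier two-sided law in model size for ICL of PDEs.

**Learning elliptic solution operators.** Schäfer and Owhadi [2024] and Boullé et al. [2023] recover operators with rough coefficients from polylogarithmically many sources *chosen by the algorithm*. Chen and Sanz-Alonso [2026] treat independent Gaussian sources for pseudo-differential operators, with a sample size algebraic in the accuracy. We must handle rough coefficients and a polylogarithmic number of independent sources together. We must also do so within a budget that matches the lower bound.

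**Techniques.** Our multilevel solver follows localized orthogonal decomposition and gamblets [Målqvist and Peterseim, 2014, Owhadi, 2017], which assume known coefficients. Its screening term is the nudging term of Azouani et al. [2014]. We also use partitions of unity [Babuška and Melenk, 1997], random local approximation spaces [Buhr and Smetana, 2018], local least squares on Gaussian samples [Amsel et al., 2024], and Newton–Schulz iteration by attention [Giannou et al., 2024]. Our lower bounds build on the view of attention as a low-rank weight update [Schlag et al., 2021], on communication arguments [Sanford et al., 2023], and on degree arguments [Gatmiry et al., 2024]. The main new step is a recursion that removes the unresolved part of each example with no loss in the exponent.

## 2 Problem set-up

### 2.1 In-context operator learning of linear elliptic PDEs

On $\Omega=(0,1)^d$, consider
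$$\mathcal Lu:=-\nabla\cdot(a\nabla u)+Vu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$
A *task* is a pair $(a,V)$, and $G=\mathcal L^{-1}$ is its solution operator. A prompt consists of $m$ pairs $(f_i,u_i)$ with $u_i=Gf_i$. The model must predict $Gf$ for a query $f$.

**Assumption 1.** *The coefficients are measurable, with $\Lambda^{-1}\le a\le\Lambda$ and $0\le V\le\Lambda$ for a fixed $\Lambda\ge2$.*

**Assumption 2.** *The sources $f_1,\dots,f_m,f$ are i.i.d. $N(0,\Sigma)$ and independent of the task. For some $\beta\in[\beta_0,\beta_1]$, the Cameron–Martin space $\mathcal C=\Sigma^{1/2}L^2(\Omega)$ equals $H^\beta(\Omega)$, and*
$$\kappa^{-1}\|v\|_{H^\beta}\le\|v\|_{\mathcal C}:=\|\Sigma^{-1/2}v\|_{L^2}\le\kappa\|v\|_{H^\beta}.$$
*Here $\kappa\ge1$ and $d/2<\beta_0\le\beta_1$ are fixed.*

The standard example is the Matérn field $N(0,\sigma^2(-\Delta+c)^{-\beta})$ on $\mathbb R^d$, restricted to $\Omega$. The condition $\beta>d/2$ says that the sources belong to $L^2(\Omega)$.

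### 2.2 Deep multi-head linear transformers

Tokens lie in $\mathcal H=L^2(\Omega)\oplus H_0^1(\Omega)\oplus\mathbb R^m\oplus\mathcal H_0$, where the separable Hilbert space $\mathcal H_0$ is scratch space. Initially
$$z_i=(f_i,u_i,e_i,0)\quad(i\le m),\qquad z_{m+1}=(f,0,0,0),$$
where $e_i$ is a one-hot positional encoding. Each of the $L$ layers performs
$$z_i\leftarrow z_i+\sum_{h=1}^H\sum_{i'=1}^m\alpha^h_{ii'}P_hz_{i'},\qquad \alpha^h_{ii'}=\frac1m\langle z_{i'},Q_hz_i\rangle_{\mathcal H}, \tag{2}$$
with its own bounded operators $P_h,Q_h$. For $H=1$ this is the masked layer of Anonymous [2024]. The prediction is $\mathrm{TF}_\theta=Oz_{m+1}$ for a bounded linear readout $O:\mathcal H\to H^1_0(\Omega)$. The parameter $\theta$ comprises $\mathcal H_0$ and all these operators.

By *general attention* we mean (2) with $\alpha^h_{ii'}$ an arbitrary measurable function of $z_i$ and $z_1,\dots,z_m$. This includes softmax attention.

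### 2.3 Generalization of ICL

For $t\in\{0,1\}$, with $H^0=L^2$, define
$$\mathcal E_t(\theta)=\mathbb E_f\|\mathrm{TF}_\theta-Gf\|_{H^t}^2,\qquad \mathcal R_t(\theta)=\mathbb E_{\text{task, prompt}}\min\{1,\mathcal E_t(\theta)\}.$$
The truncation limits the influence of very rare prompts, on which a polynomial network can be enormous. We study the best risk that pre-training can reach at any width,
$$\mathcal R^*_t(L,H,m)=\inf_\theta\mathcal R_t(\theta).$$

Function-valued tokens are only a convenience here. If tokens and weights are compressed by finite-rank projections increasing to the identity, then $\mathcal R_t$ converges by dominated convergence. Hence $\mathcal R_t^*$ is also the infimum over finite discretizations.

Throughout, $B=LHm$ and $\gamma_t=2(\beta+2-t)/d-1$.

## 3 Theoretical results

### 3.1 The scaling law for in-domain generalization

**Theorem 1.** *Adopt Assumptions 1 and 2, and fix a task distribution under which $a$ is not almost surely equal to one fixed function. There are $c,C>0$ such that, whenever $B\ge2$ and*
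$$L\ge C\log^2B,\qquad m\ge C\log^{d+3}B, \tag{3}$$
*we have, for $t\in\{0,1\}$,*
$$c\,B^{-\gamma_t}\le\mathcal R_t^*(L,H,m)\le C\left(\frac{\log^5B}{B}\right)^{\gamma_t}.$$
*The lower bound holds without (3), and it holds for general attention.*

Thus layers, heads and examples can be exchanged one for one, up to logarithms. A model with one head and a polylogarithmic prompt has optimal risk about $L^{-\gamma_t}$. A model with polylogarithmic depth and prompt length has optimal risk about $H^{-\gamma_t}$. Neither width nor softmax changes the exponent.

The task distribution does not change it either. Two constant coefficients already force the lower bound, and arbitrary measurable coefficients cost only logarithmic factors more.

### 3.2 OOD-generalization under task and covariate shifts

The upper bound follows from a statement that is uniform over tasks and source laws.

**Theorem 2.** *There is $C=C(d,\Lambda,\kappa,\beta_0,\beta_1)$ with the following property. If $B\ge2$ and (3) holds, there is a linear transformer $\theta$ with $L$ layers and $H$ heads such that, for every task satisfying Assumption 1 and every $\Sigma$ satisfying Assumption 2,*
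$$\mathcal E_t(\theta)\le C\left(\frac{\log^5B}{B}\right)^{\gamma_t},\qquad t\in\{0,1\},$$
*with probability at least $1-e^{-\log^2B}$ over the prompt.*

These weights generalize out of domain (OOD) with no additional error term. The task distribution may change arbitrarily, and $\Sigma$ may change within Assumption 2. If $\beta$ changes, the weights attain the optimal exponent for the new value.

The proof starts from a simple observation. For any known operator $M$, an example $(f,u)$ of $\mathcal L$ gives an example $(f+Mu,u)$ of $\mathcal L+M$. We choose $M$ so that $(\mathcal L+M)^{-1}$ is localized at a prescribed scale. This inverse can be learned patch by patch, with one head per patch and the same examples on every patch. Doing so at all scales yields a multilevel solver.

The difficulty is that the fine-scale part of each source acts as noise at the coarse scales, and a short prompt cannot average it away. We therefore learn the fine levels first. By symmetry of $\mathcal L$, their adjoints predict how fine-scale sources affect coarse-scale solutions, so this effect can be subtracted. Each of the $O(\log B)$ levels then multiplies the error by only $1+O(1/\log B)$.

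### 3.3 The roles of the mask and of depth

The lower bound in Theorem 1 uses the fact that the query does not attend to itself. For rough media, a different argument removes this restriction.

**Theorem 3.** *Adopt Assumption 2. Consider general attention in which the query also attends to itself, so that its update in (2) includes $i'=m+1$. Suppose the attention weights of the query take values in a fixed set of size $2^r$, with $r\ge1$. There is a task distribution, with $a\in\{1,2\}$ and $V=0$, for which every such model satisfies*
$$\mathcal R_t\ge c\,(rB)^{-\gamma_t}.$$
*Here $c>0$ depends only on $d,\kappa,\beta_0,\beta_1$.*

Some condition on the depth is also necessary in Theorem 2.

**Proposition 1.** *Fix $\Sigma$ as in Assumption 2. Suppose a linear transformer of depth $L$ has $\mathcal R_0\le\varepsilon$ for each of the tasks $(a,V)=(1,0),(2,0)$ and each source law $N(0,\sigma^2\Sigma)$, $\sigma\in[1,2]$. Then $\varepsilon\ge\exp(-C3^L)$, where $C$ is independent of $L,H,m$.*

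## 4 Conclusion

For attention-only transformers, the optimal error of in-context learning of elliptic PDEs is a power of depth times heads times prompt length, up to logarithms. One set of weights attains it for all bounded measurable coefficients and under covariate shifts.

Our weights are constructed. We do not show that gradient descent finds them, and we do not bound the number of pre-training tasks. The minimal depth in Theorem 2 lies between the orders $\log\log B$ and $\log^2B$, and the other logarithms are probably not optimal. The lower bounds do not cover wide feed-forward blocks or examples that attend to the query. Noisy labels and non-symmetric equations also remain open.

## A Notation

- Unless stated otherwise, constants depend only on $d,\Lambda,\kappa,\beta_0,\beta_1$.
- For functions, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and adjoints refer to $L^2(\Omega)$.
- On $H_0^1(\Omega)$ we use $\|v\|_l^2=\|v\|^2+4^{-l}\|\nabla v\|^2$.
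- For a bounded operator $A$ from $L^2$ to a Hilbert space, $|A|_{\rm op}$ and $|A|_{\rm HS}$ are the operator and Hilbert–Schmidt norms of its *restriction to $\mathcal C$*. Thus $\mathbb E\|Af\|^2=|A|_{\rm HS}^2$.

We use tensor products of the interval scaling functions of Cohen et al. [1993], with regularity above $\max(1,\beta_1)$; see also Cohen [2003]. They give nested spaces $W_0\subset W_1\subset\cdots$ with dense union in $L^2$, where index $0$ denotes the coarsest admissible level.

The space $W_l$ has an orthonormal basis of continuous functions, bounded by $C2^{ld/2}$ and supported in cubes of side $C2^{-l}$. Each cube of side $2^{-l}$ meets at most $C$ of these supports. Let $\Pi_l$ be the orthogonal projection onto $W_l$. The Jackson and Bernstein inequalities, together with Assumption 2, give
$$\|(I-\Pi_l)v\|\lesssim2^{-l}\|v\|_{H^1},\qquad |I-\Pi_l|_{\rm op}\lesssim2^{-\beta l},\qquad \|w\|_{\mathcal C}\lesssim2^{\beta l}\|w\|\quad(w\in W_l). \tag{4}$$

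In particular, $\|(\Pi_{k+1}-\Pi_k)v\|_\infty\lesssim2^{(d/2-\beta)k}\|v\|_{\mathcal C}$. Summing over $k\ge l$ bounds the pointwise variance of $(I-\Pi_l)f$. Hence, for measurable $A\subset\Omega$,
$$|\mathbf 1_A(I-\Pi_l)|_{\rm HS}\lesssim(|A|2^{ld})^{1/2}\,2^{-\beta l},\qquad |I|_{\rm HS}\lesssim1. \tag{5}$$

## B Proofs for Subsection 3.1

*Proof of Theorem 1.* The upper bound follows from Theorem 2, since its exceptional event contributes at most $e^{-\log^2B}$ to the risk. We prove the lower bound for general attention.

**Step 1 - the range of the prediction:** The example tokens never depend on the query. Each head adds to the query token a linear combination of $m$ vectors determined by the prompt. Therefore
$$\mathrm{TF}_\theta\in O_0f+\mathcal S,$$
where $O_0f=O(f,0,0,0)$, the space $\mathcal S$ depends only on the prompt and $\theta$, and $\dim\mathcal S\le B$.

**Step 2 - comparing two tasks:** Draw two independent tasks with their prompts, and use the same query for both. Mark the second with primes. The term $O_0f$ cancels, so
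$$\operatorname{dist}_{H^t}\big((G-G')f,\ \mathcal S+\mathcal S'\big)\le\|\mathrm{TF}_\theta-Gf\|_{H^t}+\|\mathrm{TF}'_\theta-G'f\|_{H^t}.$$
Let $\sigma_k$ be the singular values of $G-G':\mathcal C\to H^t$. Squaring, averaging over $f$ and applying the Eckart–Young theorem gives
$$2(\mathcal E_t+\mathcal E_t')\ge\sum_{k>2B}\sigma_k^2\ge B\sigma_{3B}^2. \tag{6}$$

**Step 3 - the singular values:** With positive probability, $a\ne a'$ on a set of positive measure. On this event, after possibly exchanging the tasks, there are $0<\mu<\mu'$ such that $A=\{a\le\mu,\ a'\ge\mu'\}$ has positive measure.

Let $\delta$ be as in Lemma 3. By Lebesgue's differentiation theorem, for every small dyadic $h$ at least $|A|h^{-d}/2$ dyadic cubes $Q$ of side $h$ satisfy $|Q\setminus A|\le\delta|Q|$. Lemma 3 and the monotonicity of $\sigma_k$ then give $\inf_k k^{(\beta+2-t)/d}\sigma_k>0$.

By (6), $\mathcal E_t+\mathcal E_t'\ge c_*B^{-\gamma_t}$, where $c_*\ge0$ depends on the two tasks but not on the model, and is positive with positive probability. Hence $2\mathcal R_t(\theta)\ge B^{-\gamma_t}\,\mathbb E\min\{1,c_*\}$. ∎

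## C Proofs for Subsection 3.2

*Proof of Theorem 2.* Steps 1–3 define an estimator, Steps 4–6 bound its error, and Step 7 implements it by attention.

**Step 1 - screened operators:** Set
$$M_0=0,\qquad M_l=4^l\Pi_l\ \ (l\ge1),\qquad S_l=M_{l+1}-M_l,\qquad T_l=(\mathcal L+M_l)^{-1}.$$
These operators are self-adjoint on $L^2$. We have $T_0=G$, $S_l=\Pi_{l+1}S_l\Pi_{l+1}$ and $\|S_l\|\le4^{l+1}$. Lemma 1 gives $\|T_lg\|_l\lesssim4^{-l}\|g\|$.

For a source $f$ with solution $u$, put $g_l=f+M_lu$. Then
$$u=T_lg_l,\qquad g_{l+1}=g_l+S_lu,\qquad T_l=T_{l+1}+T_lS_lT_{l+1}. \tag{7}$$
The inverse of $f\mapsto g_l$ is $J_l=I-M_lT_l$. It is uniformly bounded on $L^2$ and preserves $W_k$ for $k\ge l$. By (4),
$$\|J_lw\|_{\mathcal C}\lesssim2^{\beta k}\|w\|,\qquad w\in W_k,\ k\ge l. \tag{8}$$

**Step 2 - parameters and patches:** Let $K$ be the largest integer with $2^{Kd}\le c_0B/\log^5B$. Let $j$ be the smallest positive integer with $2^{jd/2}\ge C_*K$. The constant $C_*$ is fixed in Step 5, and $c_0$ is then fixed in Step 7. Note that $2^{-\beta j}\le1/(C_*K)$.

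Choose disjoint groups $I_0,\dots,I_K$ of $n=\lfloor m/(K+1)\rfloor$ examples. Define $b$ by $C_2(b2^j)^d=n/4$, with $C_2$ specified below. We choose the constant in (3) last. Taking it large makes $B$ large and ensures that
$$K\asymp\log B,\qquad j\le K,\qquad b^d\ge c(C_*)\,m/K^3,$$
and that $b/K$ exceeds any prescribed constant.

At level $l\le K$, let $\{\chi_\nu\}$ be the tensor-product hat functions of the grid $b2^{-l}\mathbb Z^d$ that do not vanish identically on $\Omega$. They sum to one, and there are at most $(2+2^K/b)^d$ of them. Let $\Omega_\nu$ be the support of $\chi_\nu$, dilated by two about its center and intersected with $\Omega$.

Let $E_\nu$ be the orthogonal projection onto the span of those basis functions of $W_{l+j}$ whose supports meet $\Omega_\nu$. For $x\in W_{l+j}$, the function $(I-E_\nu)x$ vanishes on $\Omega_\nu$. We fix $C_2$ so that $\operatorname{rank}E_\nu\le C_2(b2^j)^d=n/4$.

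**Step 3 - the estimator:** For $l<K$, let $Y_l=\Pi_{l+1}T_l$, with values in $\mathcal Y_l=L^2$. Let $Y_K=T_K$, with values in $\mathcal Y_K=(H^1_0,\|\cdot\|_K)$. Write $U_l=T_l|_{W_l}$.

We define $\widehat T_l:L^2\to\mathcal Y_K$ for $l=K,\dots,0$, and write $\widehat U_l=\widehat T_l|_{W_l}$. Given the finer levels, set $q_K=0$ and
$$q_l(g)=\widehat U_{l+1}^*(I-\Pi_{l+j})g\quad(l<K),\qquad x_l(g)=\Pi_{l+j}g+S_lq_l(g)\in W_{l+j}.$$
On $W_{l+j}$ the map $q_l$ vanishes and $x_l$ is the identity. Also $q_l(g_l)=q_l(f)$.

An example $(f,u)$ yields the pair
$$x=x_l(g_l),\qquad y=Y_lg_l-q_l(g_l).$$
This pair is computable from the data, because $Y_lg_l$ is $\Pi_{l+1}u$ for $l<K$ and is $u$ for $l=K$. We claim that $y=Y_lx+\mathcal N_lf$, where
$$\mathcal N_K=T_K(I-\Pi_{K+j}),\qquad \mathcal N_l=(I+Y_lS_l)(U_{l+1}-\widehat U_{l+1})^*(I-\Pi_{l+j})\quad(l<K). \tag{9}$$
For $l=K$ this is immediate. For $l<K$,
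$$y-Y_lx=Y_l(I-\Pi_{l+j})f-(I+Y_lS_l)q_l(f).$$
Symmetry gives $U_{l+1}^*=\Pi_{l+1}T_{l+1}$, so the last identity in (7) gives $Y_l=(I+Y_lS_l)U_{l+1}^*$. This proves the claim.

For each patch $\nu$, regress $\chi_\nu y$ on $E_\nu x$ over the examples in $I_l$, using the procedure of Lemma 2 with the parameters chosen in Step 5. Call the result $\widehat\Theta_\nu$. Its values are supported in $\operatorname{supp}\chi_\nu$. Define
$$\widehat\Theta_l=\sum_\nu\widehat\Theta_\nu E_\nu,\qquad \widehat Y_l=q_l+\widehat\Theta_lx_l,\qquad \widehat T_K=\widehat Y_K,\qquad \widehat T_l=\widehat T_{l+1}(I+S_l\widehat Y_l). \tag{10}$$
The prediction is $\widehat T_0f$. Restricting (10) to $W_l$ gives
$$\widehat U_l=\widehat\Theta_K\widehat R_{K-1}\cdots\widehat R_l,\qquad \widehat R_k=(I+S_k\widehat\Theta_k)|_{W_k}:W_k\to W_{k+1}. \tag{11}$$

**Step 4 - stability:** Suppose that, for $k=l,\dots,K$,
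$$\|(\widehat\Theta_k-Y_k)w\|_{\mathcal Y_k}\le\frac{4^{-k}}{K}\|w\|\qquad(w\in W_k). \tag{12}$$
We show that, with $C_1$ independent of $C_*$,
$$\|\widehat U_lw\|_K\le C_14^{-l}\|w\|\qquad(w\in W_l). \tag{13}$$

Let $R_k=(I+S_kY_k)|_{W_k}$. By (7),
$$R_{k'-1}\cdots R_kw=w+(M_{k'}-M_k)T_kw,$$
so this product has norm at most $C_04^{k'-k}$ for some $C_0\ge1$. By (12), $\|\widehat R_k-R_k\|\le4/K$.

Expand $\widehat R_{K-1}\cdots\widehat R_l$ in the differences $\widehat R_k-R_k$. A term with $s$ differences contains at most $s+1$ consecutive runs of exact factors, so its norm is at most $C_04^{K-l}(C_0/K)^s$. The sum of all terms is at most $C_0e^{C_0}4^{K-l}$. Finally, (12) gives $\|\widehat\Theta_Kw\|_K\lesssim4^{-K}\|w\|$ on $W_K$. Now (11) gives (13).

**Step 5 - one level of regression:** Put $\epsilon=2^{-(\beta_1+4)K}$ and $D_lf=(\widehat Y_l-Y_l)g_l$. Condition on the groups $I_k$ with $k>l$, and assume (12) at those levels. We show that, with conditional probability at least $1-2^{CK}e^{-n/32}$, the bound (12) holds at level $l$ and
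$$|D_l|_{\rm HS}\lesssim|\mathcal N_l|_{\rm HS}+\epsilon. \tag{14}$$
The implicit constants in this step do not depend on $C_*$. We call a term *negligible* if its norm is at most $\epsilon$ divided by the number of patches.

*The regression model.* On patch $\nu$ we have $\chi_\nu y=\Theta_\nu\mathcal X_\nu f+\mathcal N_\nu f$, where
$$\mathcal X_\nu f=E_\nu x_l(g_l),\qquad \Theta_\nu=\chi_\nu Y_lE_\nu,\qquad \mathcal N_\nu f=\chi_\nu\mathcal N_lf+\chi_\nu Y_l(I-E_\nu)x_l(g_l).$$
After the conditioning these operators are deterministic, and the sources in $I_l$ are still independent Gaussians.

By (13) at level $l+1$, when $l<K$, we have $\|x_l(g_l)\|\lesssim4^K\|f\|$; for $l=K$ this bound is immediate. By Lemma 1, the operator $\chi_\nu Y_l(I-E_\nu)$ has norm $O(e^{-\tau b})$ on $W_{l+j}$. Since $b/K$ is large, this operator is negligible, and so is the second term of $\mathcal N_\nu$ in $|\cdot|_{\rm HS}$.

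For $w$ in the range of $E_\nu$ we have $\mathcal X_\nu J_lw=w$. By (8), the covariance of $\mathcal X_\nu f$ on that range is therefore at least $c\,4^{-\beta(l+j)}I$. Thus Lemma 2 applies with $\lambda=2^{CK}$, uniformly over tasks and source laws. Taking $O(K)$ iterations makes its remainder negligible. We work on the event that its conclusions hold for all patches.

*Proof of (14).* We have
$$D_lf=\widehat\Theta_lx-y=\sum_\nu\big[(\widehat\Theta_\nu-\Theta_\nu)\mathcal X_\nu f-\mathcal N_\nu f\big].$$
The summands have supports of bounded overlap. Also $\sum_\nu\|\chi_\nu v\|_{\mathcal Y_l}^2\lesssim\|v\|_{\mathcal Y_l}^2$, because $|\nabla\chi_\nu|\lesssim2^l$. The Hilbert–Schmidt bound of Lemma 2 now gives (14).

*Proof of (12).* We first check that
$$|\mathcal N_\nu|_{\rm op}+n^{-1/2}|\mathcal N_\nu|_{\rm HS}\lesssim4^{-l}2^{-\beta(l+j)}+\epsilon. \tag{15}$$
The operator norm is bounded by (4), (9) and (13). If $l<K$, then $\mathcal N_l$ has values in $W_{l+1}$. Hence $\chi_\nu\mathcal N_l$ has rank $O(b^d)=O(n)$, which bounds the Hilbert–Schmidt term.

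If $l=K$, Lemma 1 lets us replace $\chi_\nu\mathcal N_K$ by $\chi_\nu T_K\mathbf 1_{\Omega_\nu}(I-\Pi_{K+j})$ at negligible cost. Then (5) and $|\Omega_\nu|2^{(K+j)d}\lesssim n$ give (15).

Now take $w\in W_l$. Let $w_\nu$ be the part of its level-$l$ expansion made of the basis functions that $E_\nu$ does not annihilate. These are supported within distance $C2^{-l}$ of $\Omega_\nu$, so $\sum_\nu\|w_\nu\|^2\lesssim\|w\|^2$. Moreover,
$$E_\nu w=E_\nu w_\nu=\mathcal X_\nu J_lw_\nu.$$
The operator bound of Lemma 2, together with (15) and (8) for $k=l$, gives
$$\|(\widehat\Theta_\nu-\Theta_\nu)E_\nu w\|_{\mathcal Y_l}\lesssim(4^{-l}2^{-\beta j}+2^{\beta l}\epsilon)\|w_\nu\|.$$
Sum over $\nu$ using bounded overlap, and add the negligible terms $\chi_\nu Y_l(I-E_\nu)w$. We obtain
$$\|(\widehat\Theta_l-Y_l)w\|_{\mathcal Y_l}\le C\Big(\frac{4^{-l}}{C_*K}+2^{-4K}\Big)\|w\|.$$
Fixing $C_*\ge2C$ proves (12) for large $K$.

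By downward induction, (12)–(14) hold at all levels outside an event of probability $2^{CK}e^{-n/32}$. By (3), this is at most $e^{-\log^2B}$.

**Step 6 - the error recursion:** Let $\Delta_lf=\widehat T_lg_l-u$, with values in $\mathcal Y_K$. Then $\Delta_K=D_K$ and $\Delta_0=\widehat T_0-G$. Since $(I+S_l\widehat Y_l)g_l=g_{l+1}+S_lD_lf$, we have
$$\Delta_l=\Delta_{l+1}+\widehat U_{l+1}S_lD_l.$$
By (13) and (14),
$$|\Delta_l|_{\rm HS}\le|\Delta_{l+1}|_{\rm HS}+C|\mathcal N_l|_{\rm HS}+C\epsilon. \tag{16}$$

The noise at level $l$ is itself controlled by the error at level $l+1$. Indeed, $\widehat U_{l+1}-U_{l+1}=\Delta_{l+1}J_{l+1}$ on $W_{l+1}$. By (8), the Hilbert–Schmidt norm of this operator from $(W_{l+1},\|\cdot\|)$ to $L^2$ is at most $C2^{\beta l}|\Delta_{l+1}|_{\rm HS}$. Its adjoint has the same norm. Hence (9) and (4) give
$$|\mathcal N_l|_{\rm HS}\lesssim2^{\beta l}\,|\Delta_{l+1}|_{\rm HS}\,2^{-\beta(l+j)}\lesssim\frac1K|\Delta_{l+1}|_{\rm HS}.$$
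Thus (16) becomes $|\Delta_l|_{\rm HS}\le(1+C/K)|\Delta_{l+1}|_{\rm HS}+C\epsilon$. Iterating, and using (14), (9) and (5) at level $K$, yields
$$|\Delta_0|_{\rm HS}\lesssim|\mathcal N_K|_{\rm HS}+K\epsilon\lesssim2^{-(\beta+2-d/2)K}.$$
Since $\|v\|_{H^t}\le2^{tK}\|v\|_K$, the estimator satisfies
$$\mathcal E_t\lesssim2^{-Kd\gamma_t}\lesssim(\log^5B/B)^{\gamma_t}.$$

**Step 7 - implementation by attention:** Let every head write into its own block of $\mathcal H_0$. Call any fixed bounded linear function of a token a *variable*. Given variables $\mathsf v,\mathsf k,\mathsf q$, one head creates the variable
$$\sum_{i'\le m}\mathsf v_{i'}\langle\mathsf k_{i'},\mathsf q_i\rangle$$
in every token $i$. Fixed linear operations, such as $\Pi_l$, $S_l$, $E_\nu$, multiplication by $\chi_\nu$ and sums, are absorbed into later weights.

A *round* is a set of heads that read only variables created in earlier rounds. Each round below uses at most one head per patch. For $l=K,\dots,0$ we do the following.

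1. Compute $q_l(f)$ in every token, including the query. By (11), this requires one application of each $\widehat\Theta_k^*$ with $k>l$, and hence at most $K$ rounds by item 4. The quantities $x_i,y_i$ are now variables of the example tokens.
2. Create $\mathbf 1_{\{i\in I_l\}}x_i$ with one head. Its value is $x$, and its key and query are the coordinates of the positional encoding indexed by $I_l$.
3. On each patch, start from $\tilde x_{\nu,i}=\mathbf 1_{\{i\in I_l\}}E_\nu x_i/(4n\lambda^2)$ and repeat
$$\tilde x_{\nu,i}\leftarrow2\tilde x_{\nu,i}-\sum_{i'\le m}\tilde x_{\nu,i'}\langle E_\nu x_{i'},\tilde x_{\nu,i}\rangle.$$
These variables remain zero outside $I_l$, so this is the iteration of Lemma 2. It takes $O(K)$ rounds.
4. From now on, either of the maps
$$\widehat\Theta_lw=\sum_\nu\sum_{i'\le m}\chi_\nu y_{i'}\langle\tilde x_{\nu,i'},w\rangle,\qquad \widehat\Theta_l^*v=\sum_\nu\sum_{i'\le m}\tilde x_{\nu,i'}\langle\chi_\nu y_{i'},v\rangle$$
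can be applied to any variable in one round.

Finally, the query token starts from $\widehat g_0=f$ and computes $\widehat g_{l+1}=\widehat g_l+S_l\widehat Y_l\widehat g_l$. Since $\widehat g_l-f\in W_l$, the term $q_l(\widehat g_l)=q_l(f)$ is already available. Each step therefore takes one round. The readout returns $\widehat Y_K\widehat g_K=\widehat T_0f$.

There are $O(K^2)$ rounds, each with at most $(2+2^K/b)^d\lesssim1+2^{Kd}K^3/m$ heads. A round with $s$ heads fits into $\lceil s/H\rceil$ layers. The depth used is at most
$$CK^2\Big(1+\frac{2^{Kd}K^3}{mH}\Big)\le C\log^2B+Cc_0L.$$
This is at most $L$ when $c_0$ is small and the constant in (3) is large. Unused weights are set to zero. No weight depends on the task, on $\Sigma$ or on $\beta$. ∎

## D Proofs for Subsection 3.3

*Proof of Theorem 3.* Divide $\Omega$ into $n=h^{-d}$ equal cubes, where $C'rB\le n\le2^dC'rB$ and $C'$ is large. On each cube let $a$ be $1$ or $2$, independently and with equal probability.

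Take two independent tasks and two independent queries $f,f'$. By Hoeffding's inequality, with probability at least $1-e^{-n/32}$ there are at least $k=\lceil n/8\rceil$ cubes on which $(a,a')=(1,2)$. Lemma 3 then gives $\sigma_k\ge\sigma:=ch^{\beta+2-t}$.

Conditionally on such tasks, $\|(G-G')(f-f')\|_{H^t}^2$ stochastically dominates $2\sigma^2\chi_k^2$. Put $\varepsilon=\sigma\sqrt k/4$. Since $\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}$,
$$\mathbb P\big(\|(G-G')(f-f')\|_{H^t}\le4\varepsilon\big)\le2e^{-n/128}. \tag{17}$$

Let $\omega$ denote the task together with its prompt. The list $\alpha$ of all attention weights of the query has at most $2^{rLH(m+1)}\le2^{2rB}$ possible values. When $\alpha$ is frozen, the updates are linear. The output then has the form $A_\alpha(\omega)+O_\alpha f$, with $O_\alpha$ independent of $\omega$.

Suppose the model has error at most $\varepsilon$ with probability at least $1/2$. Then, for some fixed $\alpha$, the set
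$$F=\{(\omega,f):\|A_\alpha(\omega)+O_\alpha f-Gf\|_{H^t}\le\varepsilon\}$$
has probability at least $2^{-2rB-1}$. By two applications of Cauchy–Schwarz, all four pairs in $\{\omega,\omega'\}\times\{f,f'\}$ belong to $F$ with probability at least $\mathbb P(F)^4$.

The alternating sum of the four errors is $-(G-G')(f-f')$. Thus (17) gives $2^{-8rB-4}\le2e^{-n/128}$, which is false for large $C'$. So the error exceeds $\varepsilon$ with probability at least $1/2$. By concavity of $s\mapsto\min(1,s)$,
$$\mathcal R_t\ge\tfrac12\min(1,\varepsilon^2)\gtrsim n^{-\gamma_t}\gtrsim(rB)^{-\gamma_t}.\qquad∎$$

*Proof of Proposition 1.* We may assume $\varepsilon<1/4$. Let $G=(-\Delta)^{-1}$, so that the two solution operators are $G$ and $G/2$. Draw $f_i\sim N(0,\Sigma)$ and use the sources $\sigma f_i$ for both tasks.

The predictions are linear in the query; call the corresponding operators $\widehat G_1(\sigma)$ and $\widehat G_2(\sigma)$. Since (2) is cubic, they are polynomials in $\sigma$ of degree at most $3^L$. They agree at $\sigma=0$. Fix $0\ne g\in\mathcal C$ and put
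$$\pi(\sigma)=\big\langle(\widehat G_1(\sigma)-\widehat G_2(\sigma)-G/2)g,\ g\big\rangle .$$
Then $|\pi(0)|=\langle Gg,g\rangle/2>0$.

By Fubini's theorem and Markov's inequality, for some choice of the $f_i$ both errors $\mathcal E_0$ are at most $4\varepsilon$ on a set $A\subset[1,2]$ of measure at least $1/2$. On this set $|\pi|\le C\sqrt\varepsilon$. Remez's inequality states that $\sup_J|\pi|\le(4|J|/|A|)^{\deg\pi}\sup_A|\pi|$ for an interval $J\supset A$. Taking $J=[0,2]$ gives $|\pi(0)|\le C\,16^{3^L}\sqrt\varepsilon$. ∎

## E Auxiliary lemmas

The first lemma uses the exponential weights of Combes and Thomas [1973].

**Lemma 1.** *We have $\|T_lg\|_l\lesssim4^{-l}\|g\|$. There is $\tau>0$ with the following property. If $|\chi|\le1$, $|\nabla\chi|\lesssim2^l$, and the supports of $\chi$ and $g$ are at distance at least $b2^{-l}$, then*
$$\|\chi T_lg\|_l+\|\chi\Pi_{l+1}T_lg\|\lesssim e^{-\tau b}\|g\|.$$

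*Proof.* Let $\mathfrak a_l$ be the bilinear form of $\mathcal L+M_l$. The first inequality in (4) and Poincaré's inequality give $\mathfrak a_l(v,v)\ge c4^l\|v\|_l^2$ on $H_0^1$. This proves the first claim.

Let $\psi=\exp(\tau2^l\operatorname{dist}(\cdot,\operatorname{supp}g))$ with $\tau\le1$. For $w\in H_0^1$,
$$\nabla(\psi^{-1}w)\cdot\nabla(\psi w)=|\nabla w|^2-w^2|\nabla\log\psi|^2\ge|\nabla w|^2-\tau^24^lw^2.$$
The kernel of $\Pi_l$ is $O(2^{ld})$ and vanishes at distances above $C2^{-l}$. Schur's test therefore gives $\|\psi\Pi_l\psi^{-1}-\Pi_l\|\lesssim\tau$, and likewise $\|\psi\Pi_{l+1}\psi^{-1}\|\lesssim1$. For small fixed $\tau$ it follows that
$$\mathfrak a_l(\psi^{-1}w,\psi w)\ge\tfrac c2\,4^l\|w\|_l^2.$$

For $w=\psi T_lg$, the left side equals $\langle g,\psi w\rangle=\langle g,w\rangle$. Hence $\|\psi T_lg\|_l\lesssim4^{-l}\|g\|$. Both remaining bounds follow from $|\chi\psi^{-1}|+2^{-l}|\nabla(\chi\psi^{-1})|\lesssim e^{-\tau b}$. ∎

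The next lemma is a standard Gaussian sketching estimate, combined with Newton–Schulz iteration. The noise may be correlated with the features.

**Lemma 2.** *Let $\mathcal Y$ be a Hilbert space, and let $\mathcal X:L^2\to\mathbb R^p$, $\mathcal N:L^2\to\mathcal Y$ and $\Theta:\mathbb R^p\to\mathcal Y$ be bounded. Suppose that the covariance $\Gamma$ of $\mathcal Xf$ satisfies $\lambda^{-2}I\preceq\Gamma\preceq\lambda^2I$, and that $\|\Theta\|,|\mathcal N|_{\rm HS}\le\lambda$. Given $n\ge4p$ independent sources, let $X$ and $Y$ have columns $\mathcal Xf_i$ and $\Theta\mathcal Xf_i+\mathcal Nf_i$. Define*
$$\widetilde X_0=\frac{X}{4n\lambda^2},\qquad \widetilde X_{s+1}=2\widetilde X_s-\widetilde X_sX^\top\widetilde X_s,\qquad \widehat\Theta=Y\widetilde X_T^\top.$$
*With probability at least $1-4e^{-n/32}$,*
$$|(\widehat\Theta-\Theta)\mathcal X|_{\rm HS}\le8|\mathcal N|_{\rm HS}+\rho,\qquad |(\widehat\Theta-\Theta)\mathcal X|_{\rm op}\le8|\mathcal N|_{\rm op}+\frac{4|\mathcal N|_{\rm HS}}{\sqrt n}+\rho,$$
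*where $\rho=9\sqrt p\,\lambda^3\exp(-2^T/(64\lambda^4))$.*

*Proof.* Write $X=\Gamma^{1/2}Z$, where $Z$ is a standard Gaussian matrix. Its singular values lie within $\sqrt p+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ [Davidson and Szarek, 2001]. Taking $s=\sqrt n/4$ places them in $[\sqrt n/4,2\sqrt n]$. Since $X^\dagger=Z^\dagger\Gamma^{-1/2}$ and $|\Gamma^{-1/2}\mathcal X|_{\rm op}=1$, we get $|X^\dagger\mathcal X|_{\rm op}\le4/\sqrt n$.

Let $\Xi$ have columns $\mathcal Nf_i$. Then $\mathbb E\|\Xi\|_{\rm HS}\le\sqrt n|\mathcal N|_{\rm HS}$. The Chevet–Gordon inequality gives $\mathbb E\|\Xi\|_{\rm op}\le\sqrt n|\mathcal N|_{\rm op}+|\mathcal N|_{\rm HS}$ [Halko et al., 2011, Proposition 10.1]; it extends to Hilbert–Schmidt operators by finite-rank approximation.

Both norms are $|\mathcal N|_{\rm op}$-Lipschitz functions of the underlying standard Gaussians. By Gaussian concentration, outside an event of probability $2e^{-n/2}$,
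$$\|\Xi\|_{\rm HS}\le2\sqrt n|\mathcal N|_{\rm HS},\qquad \|\Xi\|_{\rm op}\le2\sqrt n|\mathcal N|_{\rm op}+|\mathcal N|_{\rm HS}.$$
Since $YX^\dagger-\Theta=\Xi X^\dagger$, the two claims hold for $YX^\dagger$ with $\rho=0$.

It remains to compare $\widehat\Theta$ with $YX^\dagger$. The range of $\widetilde X_s^\top$ lies in that of $X^\top$, and each iteration squares $I-X\widetilde X_s^\top$. Therefore
$$\widehat\Theta=YX^\dagger\Big(I-\big(I-XX^\top/(4n\lambda^2)\big)^{2^T}\Big).$$
The eigenvalues of $XX^\top/(4n\lambda^2)$ lie in $[1/(64\lambda^4),1]$. Moreover, $\|YX^\dagger\|\le9\lambda^2$ and $|\mathcal X|_{\rm HS}\le\sqrt p\,\lambda$. These bounds give the remainder $\rho$. ∎

The last lemma shows that different diffusion coefficients have solution operators that differ in many directions.

**Lemma 3.** *Let $0<\mu<\mu'$. There are $\delta,h_0,c>0$, which may also depend on $\mu,\mu'$, with the following property. Given two tasks, let $A=\{a\le\mu,\ a'\ge\mu'\}$. Suppose $\Omega$ contains $k$ disjoint cubes $Q$ of side $h\le h_0$ with $|Q\setminus A|\le\delta|Q|$. Then the $k$-th singular value of $G-G':\mathcal C\to H^t$ is at least $ch^{\beta+2-t}$.*

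*Proof.* Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ and rescale it to each cube. Let $\varphi$ range over the span of these $k$ functions, and put $g=-\Delta\varphi$. Scaling, disjointness of the supports and interpolation give
$$\|\varphi\|\lesssim h\|\nabla\varphi\|,\qquad \|g\|\lesssim h^{-1}\|\nabla\varphi\|,\qquad \|g\|_{\mathcal C}\lesssim h^{-\beta-1}\|\nabla\varphi\|,\qquad \int_{\Omega\setminus A}|\nabla\varphi|^2\lesssim\delta\|\nabla\varphi\|^2.$$

We use the variational formula
$$\langle Gg,g\rangle=\max_{v\in H_0^1}\int_\Omega\big(2\nabla\varphi\cdot\nabla v-a|\nabla v|^2-Vv^2\big).$$
Testing with $v=\varphi/\mu$ gives $\langle Gg,g\rangle\ge(1/\mu-C\delta-Ch^2)\|\nabla\varphi\|^2$. For the second task, drop $V'$ and maximize the integrand pointwise to get
$$\langle G'g,g\rangle\le\int_\Omega\frac{|\nabla\varphi|^2}{a'}\le(1/\mu'+C\delta)\|\nabla\varphi\|^2.$$

For small $\delta$ and $h_0$, the function $w=(G-G')g$ therefore satisfies $\langle w,g\rangle\ge c\|\nabla\varphi\|^2$. On the other hand, $\langle w,g\rangle\lesssim h^{t-1}\|w\|_{H^t}\|\nabla\varphi\|$ for $t=0,1$. Hence
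$$\|(G-G')g\|_{H^t}\gtrsim h^{1-t}\|\nabla\varphi\|\gtrsim h^{\beta+2-t}\|g\|_{\mathcal C}$$
on a $k$-dimensional subspace of $\mathcal C$. The min–max principle completes the proof. ∎
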